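# Limits of Estimation Without Hyper-parameter Tuning: No Smooth Match for the DC Kernel and No Closed-Form Match for the TC Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ridge regression, Ju, Wahlberg and Hjalmarsson constructed generalized Bayes estimators and closed-form biased estimators that need no hyper-parameter tuning and have the same excess mean squared error (XMSE) as the empirical Bayes (EB) regularized estimator. They proposed to match or exceed EB in this way for other kernels. We prove lower bounds on this program for two standard kernels of system identification. For the DC kernel and model order $n\ge11$, no estimator whose scaled excess MSE is locally bounded above can match or exceed the XMSE of EB almost everywhere. This excludes smooth weighting functions and smooth bias corrections. At every fixed decay rate $\lambda_0$, we construct sets of systems on which the smallest possible shortfall has exact order $\lambda_0^{-n}$. For the TC kernel and $n\ge6$, a smooth matching estimator exists, but none with a closed-form excess bias can match or exceed EB. The two impossibility results hold for every positive definite limit of the Gram matrix, including the identity.

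## I. Introduction

Kernel-based regularization lowers the variance of the maximum likelihood (ML) estimator of an impulse response at the price of some bias [6]. The tuned/correlated (TC) and diagonal/correlated (DC) kernels [5] are standard choices. Their hyper-parameters are usually tuned by the empirical Bayes (EB) method, which requires a non-convex optimization.

Ju, Wahlberg and Hjalmarsson [1] asked whether this optimization can be avoided at no statistical cost. Their criterion is the excess MSE (XMSE) of [2], the coefficient of $N^{-2}$ in the MSE difference to the ML estimator. For the ridge kernel and an identity Gram limit, they found Bayes and biased estimators, both given by explicit formulas, with the XMSE of EB. They proposed, as future work, to match or exceed EB for other kernels.

The strongest positive result we know is due to Ju, Wang, He, Wahlberg and Hjalmarsson [3]. They use the upper envelope of the EB weighting family as a weighting function. It reproduces the XMSE of EB at each system whose limiting hyper-parameter is unique, interior and non-degenerate. The envelope is itself defined by an optimization. Closed forms are known in special cases, for example when only the scale of the kernel is tuned; see [3, Section I]. Chen and Zheng [4] mix the EB and ML estimators, which retains the tuning step. These works do not decide whether, for the TC and DC kernels, one smooth estimator or one explicit formula can compete with EB over all systems.

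We answer these questions with the following results.

1. We give a lower bound on the XMSE gap between a regular estimator and EB. One term measures the difference in bias. Another measures ties between global maximizers of the limiting marginal likelihood.
2. For the DC kernel, we construct ties that force every regular estimator to fall short of EB by an unbounded normalized amount. At a fixed decay rate, the shortfall grows exponentially with the model order.
3. For the TC kernel, we prove that ties do not occur on the cone of decreasing impulse responses. Even there, every regular estimator with a closed-form excess bias has an unbounded normalized shortfall.

The first result uses the integrated Cramér–Rao inequality [10] and the Dirichlet-form view of risk of Brown [8] and Levit [9]. Galois theory has been used to show that certain likelihood equations cannot be solved by radicals [11], [12]. A competitor of EB need not solve any likelihood equation, so the third result must first recover such an equation from an inequality between risks.

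Section II sets up the problem and Section III states the general bound. Sections IV and V treat the DC and TC kernels, and Section VI concludes. Proofs are in Appendix A and technical lemmas in Appendix B.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_k$ for the $k$th unit vector, and $m=(n+1)/2$. For a vector $z$, the vector $z'$ omits its last entry. "Almost everywhere" (a.e.) refers to Lebesgue measure. The positive constants $C$ and $\gamma$ may change from line to line.

## II. Preliminaries and Problem Statement

Let $Y=\Phi\theta+E$, where $\Phi\in\mathbb R^{N\times n}$ is deterministic, $E\sim\mathcal N(0,\sigma^2I_N)$, and $\sigma^2$ is known. We assume $\Phi^\top\Phi/N\to\Sigma\succ0$ and put
$$S_N=\sigma^2(\Phi^\top\Phi/N)^{-1},\qquad S=\sigma^2\Sigma^{-1}.$$
We regard $\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta\|^2$ as a function of the true parameter $\theta$.

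### A. Maximum likelihood and regularized estimators

Write $x=\hat\theta^{\rm ML}\sim\mathcal N(\theta,S_N/N)$ and
$$\varphi(x,Q)=-\tfrac12\left[x^\top Q^{-1}x+\log\det Q\right].$$
The EB hyper-parameter estimator $\hat\eta$ maximizes $\varphi(x,P(\eta)+S_N/N)$. If the maximum is not attained, any measurable feasible choice is allowed. The EB-based regularized estimator is
$$\hat\theta^{\rm R}=x-\tfrac1NS_N\left[P(\hat\eta)+S_N/N\right]^{-1}x. \tag{1}$$

We study two kernels, each on an open set $\Omega$ of systems.

- **TC kernel, $n\ge6$.** Here $[P]_{k,l}=c\lambda^{\max(k,l)}$ with $c>0$ and $0<\lambda<1$. We take $\Omega=\{\theta:\theta_1>\dots>\theta_n\}$.
- **DC kernel, $n\ge11$.** Here $[P]_{k,l}=c\lambda^{(k+l)/2}\rho^{|k-l|}$ with $c>0$, $0<\lambda\le1$ and $|\rho|<1$. We take $\Omega$ to be the set where $\theta_{i-1}\theta_{i+1}\ne\theta_i^2$ for some $m<i<n$. Its complement is null.

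### B. Problem statement

For a sequence of estimators $\hat\theta$, let
$$X_N(\theta)=N^2\left[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\hat\theta^{\rm ML})\right].$$
When the limits exist, $\mathrm{XMSE}(\hat\theta)=\lim X_N$, and the excess bias is $\mathrm{XBias}(\hat\theta)=\lim N(\mathbb E\hat\theta-\theta)$.

We call $\hat\theta$ **regular** on an open set $U$ if $\limsup_N\sup_KX_N<\infty$ for every compact $K\subset U$. This places no restriction on the form of the estimator. The next lemma, a locally uniform version of [1, Lemma 2 and Theorem 2], shows that it covers both types of estimator considered in [1].

**Lemma 1.** *Let $U$ be open and $a>0$.*

1. *Let $\hat\theta=x+b_N(x)/N$, where $b_N\to b$ in $C^1$ on compact subsets of $U$ and $\int\|b_N\|^2e^{-a\|x\|^2}dx=O(N^a)$. Then $\hat\theta$ is regular on $U$, with excess bias $b$ and XMSE $\|b\|^2+2\operatorname{div}(Sb)$.*
2. *Let the weighting function $\pi\ge0$ be positive and $C^2$ on $U$, with $\int\pi e^{-a\|\theta\|^2}d\theta<\infty$. Then its generalized Bayes estimator is of the first type, with $b=S\nabla\log\pi$.*

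The benchmark is described by the envelope
$$\ell(\theta)=\sup_\eta\varphi(\theta,P(\eta)),\qquad \pi_\star=e^{\ell}. \tag{2}$$
Formula (3) below was obtained in [3] under the local assumptions recalled in the introduction. We need it without those assumptions.

**Lemma 2.** *For both kernels, $\ell$ is locally semiconvex on $\Omega$. For a.e. $\theta\in\Omega$, the maximizing matrix $P_\star$ in (2) is unique and*
$$\mathrm{XMSE}(\hat\theta^{\rm R})=\|S\nabla\ell\|^2+2\operatorname{Tr}(S^2\nabla^2\ell)\ \ge\ -2\operatorname{Tr}(S^2P_\star^{-1}). \tag{3}$$
*For the TC kernel this holds at every $\theta\in\Omega$, and $\ell$ is real analytic on $\Omega$.*

Define the gap of $\hat\theta$ and its normalized shortfall on $\Theta\subset\Omega$ by
$$G(\theta)=\limsup_{N\to\infty}X_N(\theta)-\mathrm{XMSE}(\hat\theta^{\rm R}),\qquad \Gamma(\hat\theta,\Theta)=\operatorname*{ess\,sup}_{\theta\in\Theta}\|\theta\|^2G(\theta).$$
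The factor $\|\theta\|^2$ removes the scale, since (3) is homogeneous of degree $-2$. To match or exceed EB requires $\Gamma\le0$. We ask two weaker questions.

1. Is there a regular estimator with $\Gamma(\hat\theta,\Omega)<\infty$?
2. If so, can its excess bias be given in closed form?

**Remark 1.** Without regularity, an a.e. comparison of XMSEs has no content. Let $s(y)$ be $y$ minus its nearest integer, and take $b_N(x)=-Ls(Lx_1)Se_1$. Off a null set, Lemma 1 gives an XMSE of at most $-\frac74L^2\|Se_1\|^2$, and $L$ is arbitrary. This is a second-order form of Hodges' superefficiency.

## III. A Lower Bound on the XMSE Gap

Since $\ell$ is locally semiconvex, its distributional Hessian is a matrix-valued measure whose singular part $D_s^2\ell$ is positive semidefinite. Put $\nu=\operatorname{Tr}(S^2D_s^2\ell)\ge0$. This measure records the creases of $\ell$, where the maximizer in (2) jumps. It does not appear in (3).

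**Theorem 1.** *Let $\hat\theta$ be regular on $\Omega$, and let $h$ be Lipschitz with compact support in $\Omega$. Then*
$$\int\pi_\star h^2G\,d\theta\ \ge\ 2\int\pi_\star h^2\,d\nu-4\int\pi_\star\|S\nabla h\|^2d\theta. \tag{4}$$
*If the excess bias $b$ exists a.e., the right side may be increased by*
$$\int\pi_\star\left\|h\,(b-S\nabla\ell)-2S\nabla h\right\|^2d\theta. \tag{5}$$

The negative term in (4) is the cost of localization. For a system decaying like $\lambda_0^{k/2}$, variation in the $k$th normalized coordinate has weight $\lambda_0^{-k}$. It is therefore cheap to localize the early coefficients while leaving the last ones free. All the results below use this observation, which requires no ill-conditioning of the input.

## IV. No Regular Estimator Matches EB for the DC Kernel

**Theorem 2.** *Consider the DC kernel with any $n\ge11$ and any $\Sigma\succ0$. Every estimator that is regular on $\Omega$ satisfies*
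$$\Gamma(\hat\theta,\Omega)=+\infty.$$
*In particular, each Bayes or biased estimator of Lemma 1 with $U=\Omega$ has a larger XMSE than $\hat\theta^{\rm R}$ on a set of positive measure.*

The proof starts from the impulse response $\theta_k=\lambda_0^{k/2}z^0_k$, where $\lambda_0$ is small and
$$z^0=(0,\,2,-3,3,-2,\,0,\dots,0,\,2,3,3,2,\,0)^\top. \tag{6}$$
Its first part oscillates and its second part does not. Two DC kernels with correlations of opposite signs fit it equally well, and no DC kernel fits it better.

**Remark 2.** The estimator $\hat\theta^{\rm R}$ has zero gap, so it is not regular. Its excess MSE fails to be uniformly $O(N^{-2})$ on some compact subset of $\Omega$. Theorem 2 is consistent with the pointwise result of [3], because the envelope $\pi_\star$ has creases. It shows that no positive $C^2$ weighting function as in Lemma 1 can replace the envelope.

Fast decay is needed only to keep the model order small. For large orders the obstruction is present at every decay rate.

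**Theorem 3.** *Consider the DC kernel, and fix $\lambda_0\in(0,1)$ and $\kappa\ge1$. There are constants $C_1,C_2,n_0>0$ and compact sets $\Theta_n\subset\Omega$, depending only on $\lambda_0$ and $\kappa$, with the following property. For $n\ge n_0$ and $\operatorname{cond}(\Sigma)\le\kappa$,*
$$C_1\|S\|^2\lambda_0^{-n}\ \le\ \inf_{\hat\theta}\Gamma(\hat\theta,\Theta_n)\ \le\ \Gamma(\hat\theta^{\rm ML},\Theta_n)\ \le\ C_2\|S\|^2\lambda_0^{-n}, \tag{7}$$
*where the infimum is over all estimators regular on $\Omega$. On $\Theta_n$, the maximizers in (2) satisfy $\lambda=\lambda_0+O(1/n)$ and $|\rho|<1/2$.*

Thus, in the worst case over $\Theta_n$, the best regular estimator tracks EB no better than ML does, up to a factor independent of $n$.

**Remark 3.** Restricting $\lambda$ to a fixed neighborhood of $\lambda_0$ and $\rho$ to an interval containing $[-1/2,1/2]$ does not affect (7). For large $n$, the restriction is inactive near $\Theta_n$.

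## V. No Closed-Form Regular Estimator Matches EB for the TC Kernel

We call a function **closed-form** if a loop-free finite program computes it from its argument and finitely many real constants, using $+,-,\times,\div,\exp,\log$ and branching on signs. The program may depend on $n$, $\Sigma$ and $\sigma^2$.

This class contains real powers, determinants, matrix inverses, and the limiting bias corrections of [1]. It also contains any fixed number of Newton steps on the limiting EB cost from a closed-form starting point.

**Theorem 4.** *Consider the TC kernel with any $n\ge6$ and any $\Sigma\succ0$.*

1. *There is an estimator, regular on $\Omega$ and with real analytic excess bias, for which $G=0$ on $\Omega$.*
2. *If $\hat\theta$ is regular on $\Omega$ and its excess bias equals a closed-form function a.e. on $\Omega$, then $\Gamma(\hat\theta,\Omega)=+\infty$.*

The proof shows that a finite shortfall determines the leading term of the excess bias for rapidly decaying systems. That term involves a root of the limiting EB equation, whose Galois group is not solvable.

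**Remark 4.** The second statement also excludes Bayes estimators as in Lemma 1 whose weighting function is closed-form, even if the posterior mean is computed by sampling. Indeed, differentiating each branch of the program shows that $S\nabla\log\pi$ is a.e. closed-form.

## VI. Conclusion

The two constructions of [1] meet different obstructions once the shape of the kernel is tuned. For the TC kernel, smooth matching is possible, but a regular estimator with closed-form excess bias cannot even keep the shortfall finite. For the DC kernel, no regular estimator can, and the shortfall is exponential in the model order at every fixed decay rate.

These are worst-case statements about the XMSE, so $N$ tends to infinity first. We do not claim that the thresholds $n\ge6$ and $n\ge11$ are optimal. Theorem 4 uses arbitrarily small $\lambda$ and does not cover a feasible set bounded away from $\lambda=0$.

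## Appendix A

Throughout, $g$ is a fixed even Lipschitz function with $0\le g\le1$, equal to $1$ on $[-1/2,1/2]$ and with support $[-1,1]$. We use the standard inverses and determinants of the TC and DC kernels; see [7].

### A.1 Proof of Lemma 1

We have $N(\mathbb E\hat\theta-\theta)=\mathbb Eb_N(x)$ and
$$X_N=\mathbb E\|b_N(x)\|^2+2N\,\mathbb E\left[(x-\theta)^\top(b_N(x)-b_N(\theta))\right].$$
Fix a closed ball in $U$, and let $\theta$ range over the concentric ball of half the radius. Outside the larger ball, the density of $x$ is at most $e^{-\gamma N}e^{-(a+1)\|x\|^2}$ for large $N$, so this region contributes $o(1)$. Inside, a first-order Taylor expansion gives the stated limits, uniformly in $\theta$.

For the Bayes estimator, $b_N=S_N\nabla\log\pi_N$, where $\pi_N$ is the convolution of $\pi$ with $\mathcal N(0,S_N/N)$. On compact subsets of $U$, $\pi_N\to\pi$ in $C^2$. With $Q=N(x-\theta)^\top S_N^{-1}(x-\theta)$, Jensen's inequality for the posterior gives
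$$\mathbb E[Q\mid x]\le4\log\frac{\int e^{-Q/4}\pi\,d\theta}{\int e^{-Q/2}\pi\,d\theta}\le CN(1+\|x\|^2).$$
Here the numerator is at most $Ce^{2a\|x\|^2}$ for large $N$, and the denominator is bounded below by integrating over a fixed ball in $U$. Hence $\|b_N(x)\|\le CN(1+\|x\|)$, which gives the growth condition. ∎

### A.2 Proof of Lemma 2

*Step 1: the maximizers stay in a compact set.* Fix $\theta\in\Omega$. For TC, put $i=n-1$ and $\tau=1-\lambda$. For DC, take $i$ from the definition of $\Omega$ and put $\tau=1-\rho^2$. With $v=c\lambda^i\tau$, both kernels satisfy
$$\det P=c^n\lambda^{nm}\tau^{n-1}=v^n\lambda^{-n(i-m)}\tau^{-1}\ge v^n. \tag{A.1}$$

There are $\delta>0$ and a bounded neighborhood $U$ of $\theta$ such that, for all $x\in U$ and all $\eta$, some vector $u$ satisfies
$$\|u\|^2\le2,\qquad |u^\top x|\ge\delta,\qquad u^\top Pu\le v.$$
For TC, take $u=e_{n-1}-e_n$. For DC, take one of $e_i-ae_{i-1}$ and $e_{i+1}-ae_i$, where $a=\rho\sqrt\lambda$. These two vectors cannot both be orthogonal to $\theta$ for any $a\in[-1,1]$.

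Let $Q=P+S_N/N$ and $w=v+2\|S_N\|/N$. The Cauchy–Schwarz inequality gives $x^\top Q^{-1}x\ge\delta^2/w$. Also $\det Q\ge\max\{v^n,\det(S_N/N)\}\ge\gamma w^n$. Therefore
$$-2\varphi(x,Q)\ge\delta^2/w+n\log w-C.$$
On a superlevel set of $\varphi$, the number $w$ thus stays in a compact subset of $(0,\infty)$, and so does $v$ for large $N$. Since $\det P$ is bounded above there, (A.1) bounds $\lambda$ and $\tau$ away from zero.

Consequently, for $x\in U$ and all large $N$, including $N=\infty$, maximizers exist and lie in one compact set $\mathcal K$ of positive definite kernel matrices. In particular, $\ell+C\|\cdot\|^2$ is locally a maximum of convex functions, so $\ell$ is locally semiconvex.

*Step 2: uniqueness for TC.* Put $d_k=\theta_k-\theta_{k+1}$ for $k<n$, and $d_n=\theta_n$. In these coordinates the kernel is diagonal, with entries $c\lambda^k(1-\lambda)$ for $k<n$ and $c\lambda^n$. Maximizing over $c$ leaves, up to a constant,
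$$L=-\frac n2\log A+\frac{n(n-1)}4\log\lambda+\frac12\log(1-\lambda),\qquad A=\sum_{j=1}^{n-1}d_{n-j}^2\lambda^j+d_n^2(1-\lambda). \tag{A.2}$$
Define
$$\omega=\frac{n-1}2-\frac{\lambda}{n(1-\lambda)},\qquad \chi=\frac{n-1}2(1-\lambda)+\frac{n-1}n\lambda.$$
Then $\partial_\lambda L=-nH/(2\lambda A)$, where $H=\sum_{j\ge1}d_{n-j}^2\lambda^j(j-\omega)-d_n^2\chi$. With $\omega_+=\max(\omega,0)$ and dots denoting derivatives in $\lambda$,
$$\lambda\dot H-\omega_+H=\sum_{j\ge1}d_{n-j}^2\lambda^j\left[(j-\omega_+)(j-\omega)-\lambda\dot\omega\right]+d_n^2(\omega_+\chi-\lambda\dot\chi)>0,$$
because $\dot\omega<0$, $\chi>0$ and $\dot\chi<0$. Hence $\dot H>0$ at every zero of $H$ in $(0,1)$, so there is only one zero. By the implicit function theorem, the maximizer and $\ell$ are real analytic on $\Omega$.

*Step 3: a.e. uniqueness for DC.* Suppose $\ell$ is differentiable at $\theta$ and $P_1\ne P_2$ are maximizers. Then $\Delta\theta=0$, where $\Delta=P_1^{-1}-P_2^{-1}$.

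The inverse of a DC matrix is tridiagonal. Its $(k,k+1)$ entries are $\alpha\lambda^{-k}$, and its diagonal entries for $1<k<n$ are $\beta\lambda^{-k}$, where
$$\alpha=-\rho/(c\tau\sqrt\lambda),\qquad \beta=(1+\rho^2)/(c\tau).$$
The triple $(\alpha,\beta,\lambda)$ determines the matrix. A difference of two geometric sequences with positive ratios either has at most one zero or vanishes identically. There are therefore two cases:

- At most one superdiagonal entry of $\Delta$ vanishes. Then its nullity is at most $2$.
- $\Delta$ is diagonal, with at most one zero among the positions $1<k<n$. Then its nullity is at most $3$.

Up to a common scale, the pairs $(P_1,P_2)$ form a semialgebraic family of dimension $5$. The exceptional $\theta$ thus lie in a semialgebraic set of dimension at most $8<n$, which is null.

*Step 4: the XMSE.* Suppose the maximizer $P_\star$ at $\theta$ is unique and $\ell$ has a second-order Taylor expansion at $\theta$. This holds a.e. by Lemma B.1, and everywhere for TC. Put
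$$\ell_N(x)=\max_{P\in\mathcal K}\varphi(x,P+S_N/N),\qquad x\in\mathbb R^n.$$
For a.e. $x\in U$, we have $\hat\theta^{\rm R}=x+S_N\nabla\ell_N(x)/N$. Both sides are bounded by $C\|x\|$ on $\mathbb R^n$, so their MSEs differ by an exponentially small amount.

Write $x=\theta+\xi/\sqrt N$ and
$$R_N(\xi)=N[\ell_N(x)-\ell(\theta)]-\sqrt N\,\xi^\top\nabla\ell(\theta).$$
The cross term in $X_N$ is $2\mathbb E[\xi^\top S_N\nabla R_N(\xi)]$. Gaussian integration by parts gives
$$X_N=\mathbb E\|S_N\nabla\ell_N(x)\|^2+2\,\mathbb E\left[R_N(\xi)(\|\xi\|^2-\operatorname{Tr}S_N)\right]+o(1).$$

For fixed $\xi$, the maximizers defining $\ell_N(x)$ and $\ell_\infty(x)$ converge to $P_\star$. So the first term tends to $\|S\nabla\ell(\theta)\|^2$. Moreover, $N(\ell_N-\ell_\infty)(x)$ lies between the values of $N[\varphi(x,P+S_N/N)-\varphi(x,P)]$ at those maximizers. It therefore converges to a constant independent of $\xi$.

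It follows that $R_N(\xi)\to\text{const}+\frac12\xi^\top\nabla^2\ell(\theta)\xi$. Also $|R_N|\le C(1+\|\xi\|^2)$, by the Taylor expansion and the compactness of $\mathcal K$. By dominated convergence, the second term tends to $2\operatorname{Tr}(S^2\nabla^2\ell)$.

Finally, $\ell-\varphi(\cdot,P_\star)$ has a minimum at $\theta$. Hence $\nabla^2\ell\succeq-P_\star^{-1}$, which gives the inequality in (3). ∎

### A.3 Proof of Theorem 1

Let $\beta_N=N\,\mathbb E(\hat\theta-x)$. For large $N$, the MSE is finite near the support of $h$. There $\beta_N$ is smooth and may be differentiated under the expectation, as in any exponential family. Thus
$$X_N=N^2\mathbb E\|\hat\theta-x\|^2+2N^2\mathbb E[(x-\theta)^\top(\hat\theta-x)]\ge\|\beta_N\|^2+2\operatorname{div}(S_N\beta_N).$$
Put $\psi=h\sqrt{\pi_\star}$. Multiplying by $\psi^2$ and integrating by parts gives
$$\int\psi^2X_N\ge\int\|\psi\beta_N-2S_N\nabla\psi\|^2-4\int\|S_N\nabla\psi\|^2.$$
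Regularity allows the reverse Fatou lemma on the left, and Fatou's lemma applies to the first term on the right. We obtain
$$\int\psi^2\limsup_NX_N\ge\mathcal B-4\int\|S\nabla\psi\|^2, \tag{A.3}$$
where $\mathcal B$ is the quantity (5) if the excess bias exists a.e., and $\mathcal B=0$ otherwise.

Next, integrate the distributional Hessian of $\ell$ by parts:
$$\int\psi^2\operatorname{Tr}(S^2\nabla^2\ell)\,d\theta+\int\psi^2d\nu=-\int\pi_\star\left[h^2\|S\nabla\ell\|^2+2h(S\nabla h)^\top S\nabla\ell\right]d\theta.$$
Since $4\|S\nabla\psi\|^2=\pi_\star\|hS\nabla\ell+2S\nabla h\|^2$, this identity and (3) yield
$$\int\psi^2\,\mathrm{XMSE}(\hat\theta^{\rm R})=-4\int\|S\nabla\psi\|^2+4\int\pi_\star\|S\nabla h\|^2-2\int\psi^2d\nu.$$
Subtracting from (A.3) proves the theorem. ∎

### A.4 Proof of Theorem 2

*Step 1: normalized coordinates.* Put $\theta_k=\lambda_0^{k/2}z_k$, $\lambda=\lambda_0e^{-2t}$ and $v_k=e^{t(k-m)}z_k$. Define
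$$\begin{aligned}q(z;t,\rho)&=(1-\rho^2)v_1^2+\sum_{k=2}^n(v_k-\rho v_{k-1})^2\\&=(1-\rho^2)v_n^2+\sum_{k=1}^{n-1}(v_k-\rho v_{k+1})^2.\end{aligned} \tag{A.4}$$
With $s=e^{2tm}/[c(1-\rho^2)]$, we have
$$-2\varphi(\theta,P)=sq-n\log s-\log(1-\rho^2)+nm\log\lambda_0.$$
The optimal scale is $s=n/q$. Set
$$W=q\,(1-\rho^2)^{-1/n},\qquad \ell_\pm(z)=-\frac n2\log\inf_{t\in\mathbb R,\ \pm\rho\in[0,1)}W(z;t,\rho).$$
Whenever the minimizers satisfy $t\ge\frac12\log\lambda_0$, the envelope $\ell$ equals $\max(\ell_+,\ell_-)$ up to an additive constant.

The slope in $z_n$ associated with a minimizer $(t,\rho)$ is
$$-\frac nq\,e^{t(n-m)}(v_n-\rho v_{n-1}). \tag{A.5}$$
Where $\ell_+=\ell_-$, the jump $[\partial_{z_n}\ell]$ is at least the absolute difference of the two slopes.

For a test function $h$, define
$$M=\int\pi_\star h^2dz,\qquad \mathcal E_k=\int\pi_\star(\partial_{z_k}h)^2dz,\qquad J=\int\sum_{z_n}\pi_\star h^2\,[\partial_{z_n}\ell]\,dz'.$$
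If $\operatorname{cond}(\Sigma)\le\kappa$, then $\nu\ge\kappa^{-2}\|S\|^2[D_s^2\ell]_{n,n}$. Theorem 1 and Lemma B.1 give
$$\operatorname*{ess\,sup}_{\operatorname{supp}h}G\ \ge\ \frac{2\|S\|^2}{\kappa^2\lambda_0^nM}\left(J-2\kappa^2\sum_{k=1}^n\lambda_0^{n-k}\mathcal E_k\right). \tag{A.6}$$
This bound is unchanged if $\pi_\star$ is multiplied by a constant. In the present proof we take $\pi_\star=\exp\max(\ell_+,\ell_-)$, which does not depend on $\lambda_0$.

*Step 2: bounds along lines.* Take $z^0$ from (6). Let $z'$ lie in a small closed ball $B$ around $(z^0)'$, and let $z_n$ be arbitrary. The triples $(z_{n-3},z_{n-2},z_{n-1})\approx(3,3,2)$ and $(z_2,z_3,z_4)\approx(2,-3,3)$ are not geometric progressions. In particular, $\theta\in\Omega$.

For $t\ge0$, keep the terms $k=n-2,n-1$ in the first line of (A.4). For $t\le0$, keep the terms $k=2,3$ in the second line. This gives
$$q\ge\gamma e^{(n-5)|t|},$$
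uniformly in $\rho$ and $z_n$. Hence $\pi_\star$ is bounded on $B\times\mathbb R$. For each $R$, the minimizers for $z\in B\times[-R,R]$ lie in a compact subset of $\mathbb R\times(-1,1)$.

*Step 3: a tie.* At $z^0$, the sum $\sum v_k^2$ is even in $t$ and $\sum v_kv_{k+1}$ is odd. Thus $W(z^0;t,\rho)=W(z^0;-t,-\rho)$, and $\ell_+(z^0)=\ell_-(z^0)$.

No minimizer has $\rho=0$. Indeed, $W(z^0;t,0)$ is even and convex, so it is smallest at $t=0$. The two blocks of $z^0$ are centered at $m\pm p$, where $p=(n-6)/2\ge5/2$. Expanding at the origin gives
$$W(z^0;t,\rho)=52+(104p^2+90)t^2-168p\,t\rho+52\left(1+\tfrac1n\right)\rho^2+o(t^2+\rho^2).$$
The quadratic form is indefinite, because
$$52\left(1+\tfrac1n\right)(104p^2+90)\le52\cdot\tfrac{12}{11}\cdot118.4\,p^2<84^2p^2.$$
So the origin is not a minimizer.

Since $z_n^0=0$ and $z_{n-1}^0>0$, the slope (A.5) at $z^0$ has the sign of $\rho$. By compactness, all minimizers for $\ell_+$ have slope at least $\gamma$ near $z^0$, and all minimizers for $\ell_-$ have slope at most $-\gamma$. After shrinking $B$, the functions $\ell_+$ and $\ell_-$ therefore cross on every line $\{z'\}\times\mathbb R$ with $z'\in B$. The crossing has $|z_n|<1/2$ and jump at least $2\gamma$.

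*Step 4: the test function.* Let $h=h_1(z')g(z_n/R)$, where $R\ge1$ and $h_1\not\equiv0$ is Lipschitz and supported in $B$. Step 3 gives $J\ge J_0>0$ independently of $R$. Step 2 gives $\mathcal E_n\le C/R$.

Fix $R$ so that $2\kappa^2\mathcal E_n\le J_0/4$, and then let $\lambda_0\to0$. The constraint on $t$ becomes inactive on the support of $h$, and the terms with $k<n$ in (A.6) tend to zero. On this support, $\|\theta\|^2\ge\theta_2^2\ge\lambda_0^2$. Hence
$$\Gamma(\hat\theta,\Omega)\ge\gamma\lambda_0^{2-n}\longrightarrow\infty.\qquad∎$$

### A.5 Proof of Theorem 3

We keep the notation of Step 1 of Section A.4. The construction makes the two competing kernels close to each other, so that the last $r$ coefficients produce a tie with only polynomially small probability. Localizing all earlier coefficients will have a cost exponentially small in $r$.

Let $r$ be a large integer and $\epsilon=r^{-3}$. In Steps 1–4, the constants in $O(\cdot)$, $C$ and $\gamma$ depend only on $\lambda_0$. The symbol $o(1)$ refers to $n\to\infty$ with $r$ fixed, and $n$ is always large enough in terms of $r$.

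*Step 1: two nearby minimizers.* Put $\varrho=\sqrt{(1+\epsilon^2)/2}$. Choose a positive multiple $u$ of $(a,1,1,a)$ such that
$$\sum_{j=1}^3u_ju_{j+1}=\varrho\|u\|^2,\qquad \|u\|^2=\frac1{2\sqrt{1-\epsilon^4}}.$$
This is possible with $0<a<1/2$, since $(2a+1)/(2+2a^2)$ runs from $1/2$ to $4/5$ on that interval.

Let $i=\lceil3n/4\rceil$. Redefine $z^0$ to have the entries $\sqrt n\,u$ at positions $i,\dots,i+3$, the entries $\sqrt n(u_1,-u_2,u_3,-u_4)$ at positions $n-i-2,\dots,n-i+1$, and zeros elsewhere. By symmetry, $\ell_+(z^0)=\ell_-(z^0)$.

Put $T=nt/2$. Uniformly for bounded $T$ and $|\rho|\le1$,
$$\frac{q(z^0;t,\rho)}n\to f(T,\rho)=\|u\|^2\left[e^T(1+\rho^2-2\varrho\rho)+e^{-T}(1+\rho^2+2\varrho\rho)\right].$$
A direct calculation gives
$$\min_Tf(T,\rho)=\left[1+\frac{(\rho^2-\epsilon^2)^2}{1-\epsilon^4}\right]^{1/2}.$$
Thus $f$ has minimum value $1$, attained exactly at $\pm(T_*,\epsilon)$, where
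$$e^{2T_*}=\frac{\varrho+\epsilon}{\varrho-\epsilon}=1+2\sqrt2\,\epsilon+O(\epsilon^2).$$

*Step 2: expansion of the envelope.* Let $\delta_k=r^{-5}\lambda_0^{(n-r-k)/4}$ for $k\le n-r$. For a number $\zeta=O(\sqrt r)$ chosen in Step 3, define
$$\mathcal Z=\left\{z^0+\zeta e_1+(w,y):\ w\in\mathbb R^{n-r},\ |w_k|\le\delta_k,\ y\in\mathbb R^r,\ \|y\|\le r\right\}.$$
Let $\Theta_n$ be the corresponding set of $\theta$. We have $\|w\|=O(r^{-5})$, and the entries of $w$ in and next to the two blocks are exponentially small in $n$. In particular, $z_{i-1}z_{i+1}\ne z_i^2$, so $\Theta_n\subset\Omega$.

Use the term $k=i$ in the first line of (A.4) when $t\ge0$, and its mirror image in the second line when $t\le0$. This gives $q\ge\gamma ne^{|T|/2}$ on $\mathcal Z\cup\{z^0\}$. Since $W(z;0,0)=\|z\|^2=O(n)$, the minimizers have bounded $T$.

For bounded $T$, we have $q/n\to f$ uniformly on this set. Moreover, $W\ge q$, and $W/n\to1$ at $\pm(T_*,\epsilon)$. Hence the minimizers defining $\ell_\pm$ converge uniformly to $\pm(T_*,\epsilon)$, and $q/n\to1$ at them. The constraint on $t$ is therefore inactive, and the last assertion of the theorem follows.

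The difference $\ell_\pm(z)-\ell_\pm(z^0)$ lies between the values of $-\frac n2\log[q(z)/q(z^0)]$ at a minimizer for $z$ and at a minimizer for $z^0$. At both, $q$ is a tridiagonal quadratic form with bounded entries. Its cross term between $z^0$ and $w$ is $o(1)$, and its other terms involving $w$ are $O(r^{-4})$. With $y_0=0$, we get
$$\ell_\pm(z)-\ell_\pm(z^0)=-\frac12\left[e^{\mp2T_*}\zeta^2+e^{\pm2T_*}\sum_{j=1}^r(y_j\mp\epsilon y_{j-1})^2\right]+O(r^{-4})+o(1).$$
Set $\Psi(y)=2\sqrt2\|y\|^2-2\sum_jy_jy_{j-1}$. Since $\epsilon^2r^2=r^{-4}$, the expansion becomes
$$\ell_\pm(z)-\ell_\pm(z^0)=-\frac{\zeta^2+\|y\|^2}2\pm\frac\epsilon2\left[2\sqrt2\,\zeta^2-\Psi(y)\right]+O(r^{-4})+o(1). \tag{A.7}$$
We may thus normalize $\pi_\star$ so that, on $\mathcal Z$, it is within a factor $2$ of the standard Gaussian density of $y$.

*Step 3: the mass of the ties.* Let $y'\in\mathbb R^{r-1}$ be standard Gaussian. By Markov's inequality, the event $\{|y_{r-1}|\le1,\ \|y'\|^2\le2r\}$ has probability at least $0.68-0.5>1/6$. On this event, $0\le\Psi(y',0)<10r$. Hence there is an integer $0\le j_0<10r$ such that
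$$\mathcal A=\left\{|y_{r-1}|\le1,\ \|y'\|^2\le2r,\ j_0\le\Psi(y',0)\le j_0+1\right\}$$
has probability at least $1/(60r)$. Choose $\zeta>0$ by $2\sqrt2\,\zeta^2=j_0+10$.

We have $\Psi(y)=\Psi(y',0)+2\sqrt2y_r^2-2y_ry_{r-1}$. For $y'\in\mathcal A$, this gives
$$\Psi(y',1)<j_0+6,\qquad \Psi(y',3)>j_0+19.$$
By (A.7), $\ell_+-\ell_-$ changes sign on $y_r\in[1,3]$, for every admissible $w$.

The slopes (A.5) at a crossing are $-e^{\pm2T_*}(y_r\mp\epsilon y_{r-1})+o(1)$. The jump is therefore at least
$$\epsilon(4\sqrt2\,y_r-2y_{r-1})+O(\epsilon^2)+o(1)\ge3\epsilon.$$
All these crossings satisfy $\|y\|^2\le2r+9\le r^2/4$.

*Step 4: the test function.* Take $h=h_1(w)g(\|y\|/r)$, where $h_1\propto\prod_kg(w_k/\delta_k)$ and $\int h_1^2dw=1$. Then $M\le2$, and Step 3 gives
$$J\ge\gamma\epsilon/r=\gamma r^{-4}.$$
For $k\le n-r$, we have $\mathcal E_k\le C\delta_k^{-2}$. The remaining $\mathcal E_k$ sum to at most $C\Pr(\chi_r^2\ge r^2/4)$. Hence
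$$\sum_{k=1}^n\lambda_0^{n-k}\mathcal E_k\le Cr^{10}\lambda_0^r+C\,2^{r/2}e^{-r^2/16}.$$
Fix $r$, depending only on $\lambda_0$ and $\kappa$, so that the parenthesis in (A.6) is at least $J/2$ for all large $n$.

*Step 5: the two bounds.* Constants may now depend on $r$. On $\Theta_n$, we have $\theta_1\ge\sqrt{\lambda_0}$ and $\|\theta\|\le C$, because the factors $\lambda_0^{k/2}$ make the two blocks exponentially small. Thus (A.6) proves the lower bound in (7).

The ML estimator is regular and has zero XMSE. By (3), its gap is at most $2\|S\|^2\operatorname{Tr}P_\star^{-1}$. In the coordinates $z$, the matrix $P_\star^{-1}$ represents the quadratic form $s\,q(\cdot\,;t,\rho)$, where $s\to1$ and the entries are bounded. Therefore
$$\operatorname{Tr}P_\star^{-1}\le C\sum_{k\le n}\lambda_0^{-k}\le C\lambda_0^{-n},$$
which proves the upper bound. ∎

### A.6 Proof of Theorem 4

For the first statement, let $b_N(x)=S\nabla\ell(x)$ when $x\in\Omega$ and $\|S\nabla\ell(x)\|\le N$, and let $b_N(x)=0$ otherwise. Lemmas 1 and 2 give the claim.

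For the second statement, let $b$ be the closed-form excess bias, and suppose that $G\le C/\|\theta\|^2$ a.e. on $\Omega$.

*Step 1: the limit of fast decay.* In (A.2), put $d_k=\lambda_0^{k/2}z_k$ and $\lambda=\lambda_0\mu$, with $z'\in[1,2]^{n-1}$ and $z_n\in\mathbb R$. Then $\theta\in\Omega$ and $\|\theta\|^2\ge d_1^2/2\ge\lambda_0/2$. Up to a constant, (A.2) becomes
$$L_{\lambda_0}(z,\mu)=-\frac n2\log\frac{A_0(\mu)-\lambda_0\mu z_n^2}{\mu^{(n-1)/2}}+\frac12\log(1-\lambda_0\mu),\qquad A_0(\mu)=\sum_{j=0}^{n-1}z_{n-j}^2\mu^j.$$
The fraction is at least $\mu^{(n-1)/2}+\mu^{-(n-3)/2}\ge1$. Normalize $\pi_\star$ as $\exp\max_\mu L_{\lambda_0}$, so that $\pi_\star\le1$. For bounded $z_n$ and small $\lambda_0$, the maximizers stay in a compact subset of $(0,\infty)$.

The limit $L_0$ has a negative second derivative in $\log\mu$. Its unique maximizer $\mu_\star(z)$ is therefore real analytic. It is a root of
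$$p(\mu)=\sum_{j=0}^{n-1}(2j-n+1)z_{n-j}^2\mu^j. \tag{A.8}$$
The maximizers of $L_{\lambda_0}$ converge to $\mu_\star$ uniformly for bounded $z_n$. Since
$$\nabla_\theta=\sum_{k<n}\lambda_0^{-k/2}(e_k-e_{k+1})\partial_{z_k}+\lambda_0^{-n/2}e_n\partial_{z_n},$$
the envelope theorem gives, with the same uniformity,
$$\lambda_0^{n/2}\nabla_\theta\ell\to f(z)e_n,\qquad f(z)=-\frac{nz_n}{A_0(\mu_\star(z))}. \tag{A.9}$$

*Step 2: the bias must have the same limit.* Take $h=h_1(z')g(z_n/R)$, where $R\ge1$ and $h_1$ is Lipschitz, positive on $(1,2)^{n-1}$ and zero elsewhere. Let $\|\cdot\|_\star$ be the norm of $L^2(\pi_\star dz)$. Theorem 1 with the term (5), followed by the triangle inequality, gives
$$\|h(b-S\nabla_\theta\ell)\|_\star\le4\|S\nabla_\theta h\|_\star+C\lambda_0^{-1/2}\|h\|_\star.$$
Multiply by $\lambda_0^{n/2}$ and use (A.9) and $\pi_\star\le1$:
$$\limsup_{\lambda_0\to0}\left\|h\left(\lambda_0^{n/2}b-fSe_n\right)\right\|_\star\le C\|\partial_{z_n}h\|_{L^2(dz)}\le CR^{-1/2}.$$
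On the box $B=(1,2)^{n-1}\times(-1/2,1/2)$, the function $h$ is positive and independent of $R$, and $\pi_\star$ is bounded below. Letting $R\to\infty$ shows that
$$\lambda_0^{n/2}\left[S^{-1}b(\theta)\right]_n\to f(z)\quad\text{in measure on }B. \tag{A.10}$$
Along some sequence $\lambda_0\to0$, the convergence holds a.e.

*Step 3: the limit would have a closed form.* For fixed $z$, the left side of (A.10) is a closed-form function of $\lambda_0^{-1/2}$. Its constants are $z_1,\dots,z_n$ and a fixed finite set of reals. By Lemma B.2, for a.e. $z\in B$, the number $f(z)$ is the value of an expression built from these constants by field operations, $\exp$ and $\log$.

There are countably many such expressions, and each is real analytic in $z$ on its open domain. One of them agrees with $f$ on a set of positive measure, and hence on a ball.

Its subexpressions generate a tower of fields of meromorphic germs,
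$$\mathbb C(z)=K_0\subset K_1\subset\dots\subset K_s,\qquad f\in K_s.$$
Each step adjoins the exponential or a logarithm of an element of the preceding field.

*Step 4: the Galois obstruction.* The polynomial $p$ has degree $n-1\ge5$. Over $\mathbb C(z_1^2,\dots,z_n^2)$, its coefficients are independent variables, except that the middle one vanishes when $n$ is odd. It therefore specializes to $\mu^{n-1}+\mu-y$ over $\mathbb C(y)$.

The polynomial $\mu^{n-1}+\mu$ has $n-2$ simple critical points. Its value at a critical point $\mu$ is $\mu(n-2)/(n-1)$, so the critical values are distinct. Its monodromy group is thus transitive and generated by transpositions, and so it is the full symmetric group. The Galois group of a separable specialization embeds in the original group. Hence $p$ also has the full symmetric group.

The field $\mathbb C(z)$ is obtained by adjoining square roots, so the Galois group of $p$ over $K_0$ contains the alternating group. By Lemma B.3, $p$ is irreducible over $K_s$.

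However, (A.9) gives $A_0(\mu_\star)=-nz_n/f\in K_s$. Therefore $\mu_\star$ is a root of
$$(n-1)\left[A_0(\mu)-A_0(\mu_\star)\right]-p(\mu)\ \in K_s[\mu].$$
This polynomial has degree $n-2$, with leading coefficient $2z_2^2\ne0$. That contradicts the irreducibility of $p$. ∎

## Appendix B

**Lemma B.1.** *Let $\ell$ be locally semiconvex, meaning that $\ell+C\|\cdot\|^2$ is convex near each point for some $C$. Then $\ell$ has a second-order Taylor expansion a.e. Its distributional Hessian is the measure $\nabla^2\ell\,d\theta+D_s^2\ell$, where $\nabla^2\ell$ is the Hessian in that expansion and $D_s^2\ell\succeq0$ is singular. For continuous $\psi\ge0$ with compact support,*
$$\int\psi\,d[D_s^2\ell]_{n,n}\ge\int\sum_{\theta_n}\psi\,[\partial_{\theta_n}\ell]\,d\theta',$$
*where $[\partial_{\theta_n}\ell]$ is the right derivative minus the left derivative.*

*Proof.* The first assertions are Alexandrov's theorem and the structure theorem for Hessians of convex functions [14, Sections 6.3–6.4]. By Fubini's theorem, the $(n,n)$ entry of the Hessian is the integral over $\theta'$ of the second derivatives along lines. The jump set is countable on each line and hence null, so its mass belongs to the singular part. ∎

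**Lemma B.2.** *Let $k\subset\mathbb R$ be a subfield closed under $\exp$ and under $\log$ of positive elements. If $F(X)$ is closed-form with constants in $k$ and is defined for large $X$, then $\lim_{X\to\infty}F(X)$ exists and belongs to $k\cup\{\pm\infty\}$.*

*Proof.* This follows from two results of van den Dries, Macintyre and Marker.

- The germs at $+\infty$ of functions definable in $\mathbb R_{\rm an,exp}$, which include all closed-form functions, form an ordered exponential field. It embeds in the field $\mathbb R((t))^{\rm LE}$ of logarithmic-exponential series, with $\mathbb R$ fixed and $X\mapsto t^{-1}$ [15, Section 3].
- The series construction can be carried out over any ordered field of coefficients with an exponential and a logarithm [16, Sections 1–2]. Over $k$, it gives a subfield $k((t))^{\rm LE}$ that contains $k$ and $t^{-1}$ and is closed under $\exp$ and $\log$.

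Each intermediate quantity in the program has an eventually constant sign, so the program follows one branch for large $X$. The image of $F$ therefore lies in $k((t))^{\rm LE}$. Such a series is either infinite, or an element of $k$ plus an infinitesimal. Since the embedding preserves order, the claim follows. ∎

The last lemma is the classical tower argument of Liouville's theory; see [13].

**Lemma B.3.** *Let $K_0\subset\dots\subset K_s$ be a tower as in Step 3 of Section A.6. Let $p\in K_0[\mu]$ be separable of degree at least $5$, with Galois group containing the alternating group. Then $p$ is irreducible over $K_s$.*

*Proof.* Each $K_i$ is closed under partial differentiation, and its elements with zero gradient are the complex numbers. Write $K_{i+1}=K_i(y)$. If $y$ is transcendental over $K_i$, the Galois group does not change.

Suppose $y$ is algebraic of degree $d$. If $y$ is a logarithm, then $y-\operatorname{trace}(y)/d$ has zero gradient, so $y\in K_i$. If $y$ is an exponential, then $y^d/\operatorname{norm}(y)$ has zero gradient. Thus $y^d\in K_i$, and the extension is cyclic.

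At every step the Galois group is therefore replaced by a normal subgroup with cyclic quotient. The alternating group equals its own commutator subgroup, so it survives all steps. It acts transitively on the roots, which proves irreducibility. ∎
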